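\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\M}{\mathbb M}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\hp}{\hat\psi}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\artanh}{artanh}

\title{Falsification of Observational Studies via Certified Subgroups:\\ Finite-Sample Guarantees and Minimax Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

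\begin{document}
\maketitle

\begin{abstract}
A \emph{randomized controlled trial (RCT)} can falsify an observational study by showing that the two imply different conditional treatment effects. \citet{H23} test for such a difference with a kernel statistic. Their theorem is asymptotic, assumes known nuisance functions, and does not cover the subgroups that are offered as the explanation of a rejection. We give tests in which every rejection names a subgroup and a direction of bias. The probability of a false statement is at most $\alpha$ in finite samples, whether or not the null holds. For every bounded kernel, the certified subgroup carries half of the kernel discrepancy, less $O(n^{-1/2})$ and a product of nuisance errors. When the subgroup must be a union of $J$ boxes and the bias is $s$-H\"older in $d$ dimensions, the minimax separation rate is
\[
n^{-2s/(4s+d)}+\min\big\{(nJ\log n)^{-s/(2s+d)},\,J^{-1/2}\big\}.
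\]
This holds up to constants outside a subpolynomial window of $J$, and up to logarithms inside it. Thus $n^{\min(4s,d)/(4s+d)}\le\sqrt n$ boxes make explanation as easy as detection. For $s>d/4$, sample splitting needs at least the square of this number, up to a logarithm.
\end{abstract}

\section{INTRODUCTION}

Observational data can describe treatment effects in far more detail than a trial, but only under assumptions that those data cannot check. When an RCT of the same treatment exists, the assumptions become testable, because both studies must then give the same conditional average treatment effect (CATE). If they disagree, the investigator needs to know for which patients, and in which direction.

\citet{H23} test this equality with the \emph{maximum moment restriction} (MMR) statistic of \citet{M20}. Their main theorem gives the limit laws of the statistic computed from the true nuisance functions. It yields a test with asymptotic level $\alpha$ and power tending to one. To explain a rejection, they inspect the extremes of an estimated witness function, but no guarantee covers that step. More recent kernel tests allow estimated nuisance functions \citep{E26} and have non-asymptotic calibration bounds and root-$n$ power \citep{SD26}. These guarantees also concern the global null only.

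We prove a stronger kind of theorem, in which the error probability covers the explanation. The standard way to obtain this is to find a subgroup on one part of the data and test it on the other. We show that doing so loses a polynomial factor. Our tests pool the evidence over many subgroups and then draw one at random. They can certify a subgroup whose bias is too small to be confirmed on a fresh sample of the same size.

\textbf{Contributions}: We ask that a test (i) control false explanations in finite samples, (ii) accept estimated nuisance functions, and (iii) be as powerful as the simplicity of its explanation allows. Our results are as follows. (i) For every kernel allowed by \citet{H23}, we give a test with finite-sample validity, root-$n$ power and a certified subgroup (Theorem~\ref{thm:kernel}). (ii) We determine the minimax rate for explanations made of $J$ boxes, for every smoothness and dimension (Theorem~\ref{thm:minimax}). (iii) We prove that sample splitting cannot attain this rate (Proposition~\ref{prop:split}). All proofs are in Appendix~\ref{app}.

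\section{SETUP AND MOTIVATING EXAMPLE}

\subsection{Notation \& Assumptions}

We observe $n\ge2$ independent copies of $(X,S,A,Y)$. Here $X\in\mathcal X$ is the covariate, $A\in\{0,1\}$ the treatment and $Y$ the outcome, with $S=0$ in the RCT and $S=1$ in the observational study. Let $p_{za}(x)=\PP(S=z,A=a\mid X=x)>0$ and $\mu_{za}(x)=\E[Y\mid X=x,S=z,A=a]$. Define
\[
\Delta=(\mu_{11}-\mu_{10})-(\mu_{01}-\mu_{00}),\qquad \theta(G)=\E[\Delta(X)\one_G(X)].
\]
Internal validity of both studies and transportability of the CATE imply $H_0:\Delta(X)=0$ almost surely \citep{H23}. The quantity $\theta(G)$ is the prevalence of the subgroup $G$ times the average amount by which the observational CATE exceeds the trial CATE there.

\begin{assumption}[\textit{Signal}]\label{as:signal}
We are given a function $\hp$ of one observation and numbers $v>0$, $\eps\ge0$ such that $\E\hp^2\le v$ and $\E|b(X)|\le\eps$, where $b(X)=\E[\hp\mid X]-\Delta(X)$.
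\end{assumption}

The oracle signal of \citet{H23} has $b=0$. With nuisance estimates from independent data, on which we condition, one can use the usual doubly robust signal
\[
\hp=\sum_{z,a}(2z-1)(2a-1)\Big[\hat\mu_{za}(X)+\frac{\one\{S=z,A=a\}}{\hat p_{za}(X)}\big(Y-\hat\mu_{za}(X)\big)\Big].
\]
Its bias is $b=\sum_{z,a}(2z-1)(2a-1)(p_{za}/\hat p_{za}-1)(\mu_{za}-\hat\mu_{za})$. By Cauchy--Schwarz, $\E|b|$ is at most a sum of four products of $L_2$ errors.

\subsection{Motivation: Controlling False Explanations, rather than False Rejections}

\begin{definition}[\textit{Certified test}]
A possibly randomized procedure either accepts, or rejects and reports a subgroup $\hat G$ and a sign $\hat\sigma\in\{-1,1\}$. It is a \emph{certified test of level $\alpha$} if, for every law in the model,
\[
\PP\big(\text{it rejects and }\hat\sigma\,\theta(\hat G)\le0\big)\le\alpha .
\]
Its power is its probability of rejecting.
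\end{definition}

Under $H_0$ every report is false, so a certified test has level $\alpha$ in the ordinary sense. The requirement is strictly stronger than that.

\begin{example}
Let $s>d/4$, and let $\Delta$ consist of bumps of width $h$ and height of order $h^s$, with independent random signs. Suppose $n^{-2s/(4s+d)}\ll h^s\ll(n\log n)^{-s/(2s+d)}$. A quadratic test at bandwidth $h$ then rejects with probability tending to one \citep{IS03}. Yet in the model of Appendix~\ref{app:lower}, any box and sign chosen from the data make a false report with probability at least $1/12-o(1)$. This includes a box around the peak of the estimated witness function.
\end{example}

\section{CERTIFIED FALSIFICATION TESTS}

\subsection{Drawing a Subgroup with a Certificate}

Fix $\lambda>0$ and a distribution $\Pi$ on pairs $(G,\sigma)$. Suppose we have positive, bounded, jointly measurable statistics $e(G,\sigma)$ with
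\begin{equation}\label{eq:e}
\E\,e(G,\sigma)\le\exp\{n\lambda\sigma\theta(G)\}.
\end{equation}
Put
\begin{equation}\label{eq:test}
\bar e=\int e\,d\Pi,\qquad \hat L=\frac{\log(\alpha\bar e)}{n\lambda},\qquad (\hat G,\hat\sigma)\sim\frac{e\,d\Pi}{\bar e},
\end{equation}
and reject when $\hat L\ge0$. The next lemma is the single-draw PAC-Bayes inequality \citep{C07,BF07} in our notation.

\begin{lemma}[\textit{Certificate}]\label{lem:cert}
Under \eqref{eq:e}, $\PP(\hat\sigma\theta(\hat G)\le\hat L)\le\alpha$. In particular, \eqref{eq:test} is a certified test of level $\alpha$.
\end{lemma}

\subsection{A Certified Test for Every Kernel}

Let $K$ be a measurable kernel with a nonzero separable reproducing kernel Hilbert space $\mathcal F$, scaled so that $K(x,x)\le1$. This covers the bounded continuous kernels on subsets of $\mathbb R^d$. The discrepancy in the theorem of \citet{H23} is
\[
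\M=\sup_{\|f\|_{\mathcal F}\le1}\E[\Delta(X)f(X)].
\]
Take an orthonormal basis $(\varphi_l)_{l\ge1}$ of $\mathcal F$ and independent standard normal variables $(\zeta_l)_{l\ge0}$, and set
\[
W(x)=\sum_{l\ge1}\zeta_l\varphi_l(x)+\zeta_0\sqrt{1-K(x,x)}.
\]
Under $\Pi$, let $G=\{x:W(x)>0\}$ and let $\sigma$ be an independent fair sign. Let $\lambda=(nv)^{-1/2}$ and $\bar\eps=\eps+\lambda v/2$. Let $\bar\psi$ be $\hp$ clipped to $[-1/(2\lambda),1/(2\lambda)]$, and define
\[
e(G,\sigma)=\exp(-n\lambda\bar\eps)\prod_{i=1}^n\big(1+\lambda\sigma\bar\psi_i\one_G(X_i)\big).
\]

\begin{theorem}[\textit{Certified MMR test}]\label{thm:kernel}
Under Assumption~\ref{as:signal}, the following hold for all $n$ and all $\alpha,\beta\in(0,1)$.
\begin{enumerate}
\item With probability at least $1-\alpha$, $\hat\sigma\theta(\hat G)>\hat L$. Hence the test is certified at level $\alpha$.
\item With probability at least $1-\beta$,
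\[
\hat L\ge\frac{\M}{2}-\frac{3\eps}{2}-\Big(4+\log\frac1{\alpha\beta}\Big)\sqrt{\frac vn}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
For the integrally strictly positive definite kernels of \citet{H23}, $\M>0$ whenever $H_0$ fails. The power therefore tends to one if $v$ is bounded and $\eps\to0$, however slowly. If $\eps=O(n^{-1/2})$, the test detects $\M$ of order $n^{-1/2}$. This is the order that \citet{SD26} show to be optimal for detection alone in their two-sample model.
\end{remark}

\begin{remark}
The factor $1/2$ cannot be increased. If $X$ is uniform on $\{-1,1\}$, $K(x,x')=xx'$ and $\Delta(x)=cx$, then $\M=|c|$ and $\max_G|\theta(G)|=|c|/2$. For computation, part 1 remains exact when $\Pi$ is replaced by the empirical law of any number of independent draws from it.
\end{remark}

\section{OPTIMAL TESTS WITH SIMPLE EXPLANATIONS}

\subsection{The Minimax Rate}

An excursion set of $W$ may be hard to describe. We now require $\hat G$ to be a union of at most $J$ disjoint axis-parallel boxes, such as $J$ leaves of a decision tree.

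\begin{assumption}[\textit{Bounded model}]\label{as:bounded}
The covariate has an unknown density on $[0,1)^d$ with values in $[1/F,F]$. After rescaling $Y$, we have $|\hp|\le1$ and $|b|\le\eps\le\min(1,C_0n^{-1/2})$, where $F$ and $\eps$ are known.
\end{assumption}

Tests must be certified over this whole model, with no smoothness condition. Power is assessed over the H\"older ball $\mathcal H(s,R)$. Its members have derivatives up to order $\lceil s\rceil-1$ bounded by $R$, and the highest of these are H\"older with exponent $s-\lceil s\rceil+1$ and constant $R$. Write $\|\cdot\|_2$ for the Lebesgue $L_2$ norm.

Let $\rho^*(n,J)$ be the infimum of those $\rho$ for which some certified test of level $\alpha$, using at most $J$ boxes, has power at least $1-\beta$ whenever $\Delta\in\mathcal H(s,R)$ and $\|\Delta\|_2\ge\rho$. Define
\begin{gather*}
\rho_0=n^{-2s/(4s+d)},\qquad r(n,J)=\rho_0+\min\big\{(nJ\log n)^{-s/(2s+d)},\,J^{-1/2}\big\},\\
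J_1=n^{\min\{d/(4s+d),\,2s/d\}},\qquad J_*=n^{\min\{4s,\,d\}/(4s+d)} .
\end{gather*}
Here $\rho_0$ is the classical rate for detection alone. We have $J_1=J_*$ if $s\ge d/4$, and $J_1<J_*$ otherwise.

\begin{theorem}[\textit{Minimax rate of certified falsification}]\label{thm:minimax}
Fix $s,R,C_0,\eta>0$, $d\ge1$, $F\ge1$ and $\alpha,\beta>0$ with $12\alpha+\beta<1$. There are $c,C,n_0>0$, depending only on these, such that for all $n\ge n_0$ and $J\ge1$:
\begin{enumerate}
\item If $|\log(J/J_1)|\ge\eta\log n$ or $J\ge J_*$, then
\[
c\,r(n,J)\le\rho^*(n,J)\le C\,r(n,J).
\]
\item For every $J$, $\;c\,r(n,J)/\log n\le\rho^*(n,J)\le C\,r(n,J)\sqrt{\log n}$.
\end{enumerate}
The lower bounds hold even if $X$ is uniform, the oracle signal of \citet{H23} is available, and certification is required only for $\Delta\in\mathcal H(s,R)$.
\end{theorem}

\begin{remark}
One box can be certified at separation $(n\log n)^{-s/(2s+d)}$, which is below the minimax error for estimating $\Delta$. At first, allowing $J$ boxes has the same effect as multiplying $n$ by $J$. If $s<d/4$, a regime with rate $J^{-1/2}$ follows. From $J_*$ boxes on, the certificate costs nothing in rate.
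\end{remark}

\begin{remark}\label{rem:list}
Other descriptions of the same length do no better in the first regime. For $J\le J_1n^{-\eta}$, the lower bound also holds when $\hat G$ ranges over any fixed list of $n^J$ measurable sets.
\end{remark}

\subsection{Tests that Attain the Rate}\label{sec:tests}

Divide $[0,1)^d$ into $k=h^{-d}$ cubic cells $B_1,\dots,B_k$ of side $h$. The histogram kernel and its squared discrepancy are
\[
K_k(x,x')=k\sum_j\one_{B_j}(x)\one_{B_j}(x'),\qquad \M_k^2=k\sum_j\theta(B_j)^2 .
\]
The tuning parameters of the two tests below are chosen in Appendix~\ref{app:upper}.

\textbf{Test A} is used if $J\le J_1$ or $s\ge d/4$. Under $\Pi$, the set $G$ is a uniformly chosen cell with probability $1/2$, and otherwise a uniformly chosen union of $J$ distinct cells. The sign is fair and independent. For $\lambda\le1/4$, apply \eqref{eq:test} with
\[
e(G,\sigma)=\prod_{i:X_i\in G}\big(1+\lambda(\sigma\hp_i-\eps)\big).
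\]
This statistic factorizes over cells. So $\bar e$ and the draw can be computed in $O(n+kJ)$ operations by the recursion for elementary symmetric polynomials.

\textbf{Test B} is used if $J>J_1$ and $s<d/4$. Compute the MMR statistic and a companion,
\[
\hat M=\frac1{n(n-1)}\sum_{i\ne l}\hp_i\hp_lK_k(X_i,X_l),\qquad
\hat N=\frac1{n(n-1)}\sum_{i\ne l}\hp_iK_k(X_i,X_l).
\]
Give each of the first $J$ observations an independent mark in $\{-1,1\}$ with mean $\hp_i$. Let $G_\sigma$ be the union of the cells that contain a mark $\sigma$. Reject if $J\hat M$ exceeds a suitable constant, and report $\hat\sigma=\operatorname{sign}\hat N$ (with $\operatorname{sign}0=1$) and $\hat G=G_{\hat\sigma}$.

\subsection{Comparison with Sample Splitting}

A \emph{splitting test} selects $(G,\sigma)$ from a fixed part of the sample, by any method. It then applies to the remaining observations any test of $\sigma\theta(G)\le0$ that has level $\alpha$ under Assumption~\ref{as:bounded}, conditionally on the first part and the selection. Define $\rho^{\rm split}$ like $\rho^*$, using only splitting tests.

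\begin{proposition}[\textit{Splitting is suboptimal}]\label{prop:split}
In the setting of Theorem~\ref{thm:minimax}, if $s>d/4$, then
\[
\rho^{\rm split}(n,J)\ge c\big(n\sqrt{J\log n}\big)^{-s/(2s+d)} .
\]
\end{proposition}

To reach the rate $\rho_0$, splitting therefore needs at least of order $J_*^2/\log n$ boxes. For example, let $s=1$, $d=2$ and $J=\lceil n^{1/3}\rceil$. Test A attains $n^{-1/3}$, while no splitting test improves on $n^{-7/24}(\log n)^{-1/8}$.

\section{RELATED WORK}

\textbf{Benchmarking observational studies}: \citet{H22} compare effects in prespecified subgroups. \citet{D24} extend the MMR test to censored outcomes. \citet{DB24} add a tolerance and give an asymptotic lower bound on the largest subgroup bias. \citet{CY26} assess a fitted CATE against a trial. Our guarantee differs in that it applies to the particular subgroup that the data select.

\textbf{Kernel tests with estimated nuisance functions}: \citet{E26} proves oracle equivalence for cross-fitted orthogonal kernel statistics. \citet{SD26} also treat fitting and testing on the same data. Confidence balls for Hilbert-valued parameters \citep{LC24} give asymptotic bounds on $\E[\Delta f]$ for all $f\in\mathcal F$ at once, but for the usual kernels $\mathcal F$ does not contain subgroup indicators.

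\textbf{Inference on selected subgroups}: Sample splitting is classical \citep{Cox75} and underlies the learned-witness tests of \citet{K22} and \citet{L24}. \citet{CC24} give simultaneous inference over a class of subgroups. \citet{CSJ25} control essentially the same error as we do, with an interactive method that improves on splitting; Proposition~\ref{prop:split} makes no claim about that method. \citet{RCS23} obtain minimax rates when the statement must hold at every point of the subgroup. We know of no earlier minimax trade-off between power and the complexity of a subgroup certified on average.

\textbf{Techniques}: Lemma~\ref{lem:cert} is not new. The product statistics come from testing by betting \citep{WR24}, and averaging over regions is familiar from average likelihood ratio tests \citep{CW13}. The law $\Pi$ in Theorem~\ref{thm:kernel} uses hyperplane rounding \citep{GW95}. The random bump prior and the rate $\rho_0$ are due to Ingster \citep[see][]{IS03}. Histograms are known to suffice for testing at any smoothness \citep{APS18}. Our contribution is the power analysis of the certified tests and the lower bounds that depend on $J$.

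\section{DISCUSSION \& LIMITATIONS}

A falsification test can certify its own explanation with no loss in rate, and Theorem~\ref{thm:minimax} quantifies the loss when the explanation must be short.

Several limitations remain. The bounds differ by logarithms when $J=J_1n^{o(1)}$ and $J<J_*$. Our tests are conservative, whereas the oracle MMR test is asymptotically exact, and we have not evaluated them empirically. They need a bound on the nuisance bias. Theorem~\ref{thm:minimax} needs this bound in the supremum norm, and its tuning uses $s$. The reported subgroup is random, so the draw must not be repeated in search of a preferred answer. Finally, the certificate concerns the average over that subgroup, and it does not say which causal assumption failed.

\begin{thebibliography}{99}\small
\bibitem[Arias-Castro et al.(2018)]{APS18} E. Arias-Castro, B. Pelletier and V. Saligrama. Remember the curse of dimensionality: the case of goodness-of-fit testing in arbitrary dimension. \emph{J. Nonparametr. Stat.}, 2018.
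\bibitem[Blanchard and Fleuret(2007)]{BF07} G. Blanchard and F. Fleuret. Occam's hammer. \emph{COLT}, 2007.
\bibitem[Catoni(2007)]{C07} O. Catoni. \emph{PAC-Bayesian Supervised Classification}. IMS, 2007.
\bibitem[Chan and Walther(2013)]{CW13} H. P. Chan and G. Walther. Detection with the scan and the average likelihood ratio. \emph{Statist. Sinica}, 2013.
\bibitem[Cheng et al.(2025)]{CSJ25} N. Cheng, A. Spector and L. Janson. Chiseling: powerful and valid subgroup selection via interactive machine learning. Preprint, 2025.
\bibitem[Cherian and Cand\`es(2024)]{CC24} J. Cherian and E. Cand\`es. Statistical inference for fairness auditing. \emph{JMLR}, 2024.
\bibitem[Cox(1975)]{Cox75} D. R. Cox. A note on data-splitting for the evaluation of significance levels. \emph{Biometrika}, 1975.
\bibitem[Cui and Yang(2026)]{CY26} B. Cui and Y. Yang. Assessing estimate of CATE from observational data via an RCT study. arXiv:2605.20710, 2026.
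\bibitem[De Bartolomeis et al.(2024)]{DB24} P. De Bartolomeis, J. Abad, K. Donhauser and F. Yang. Detecting critical treatment effect bias in small subgroups. \emph{UAI}, 2024.
\bibitem[Demirel et al.(2024)]{D24} I. Demirel, E. De Brouwer, Z. Hussain, M. Oberst, A. Philippakis and D. Sontag. Benchmarking observational studies with experimental data under right-censoring. \emph{AISTATS}, 2024.
\bibitem[Escanciano(2026)]{E26} J. C. Escanciano. Locally robust kernel specification tests for conditional moment restrictions. arXiv:2607.24382, 2026.
\bibitem[Goemans and Williamson(1995)]{GW95} M. Goemans and D. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. \emph{J. ACM}, 1995.
\bibitem[Hussain et al.(2022)]{H22} Z. Hussain, M. Oberst, M.-C. Shih and D. Sontag. Falsification before extrapolation in causal effect estimation. \emph{NeurIPS}, 2022.
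\bibitem[Hussain et al.(2023)]{H23} Z. Hussain, M.-C. Shih, M. Oberst, I. Demirel and D. Sontag. Falsification of internal and external validity in observational studies via conditional moment restrictions. \emph{AISTATS}, 2023. arXiv:2301.13133.
\bibitem[Ingster and Suslina(2003)]{IS03} Yu. Ingster and I. Suslina. \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.
\bibitem[K\"ubler et al.(2022)]{K22} J. K\"ubler, W. Jitkrittum, B. Sch\"olkopf and K. Muandet. A witness two-sample test. \emph{AISTATS}, 2022.
\bibitem[Luedtke and Chung(2024)]{LC24} A. Luedtke and I. Chung. One-step estimation of differentiable Hilbert-valued parameters. \emph{Ann. Statist.}, 2024.
\bibitem[Lundborg et al.(2024)]{L24} A. Lundborg, I. Kim, R. Shah and R. Samworth. The projected covariance measure for assumption-lean variable significance testing. \emph{Ann. Statist.}, 2024.
\bibitem[Muandet et al.(2020)]{M20} K. Muandet, W. Jitkrittum and J. K\"ubler. Kernel conditional moment test via maximum moment restriction. \emph{UAI}, 2020.
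\bibitem[Reeve et al.(2023)]{RCS23} H. Reeve, T. Cannings and R. Samworth. Optimal subgroup selection. \emph{Ann. Statist.}, 2023.
\bibitem[Sun and Dubey(2026)]{SD26} A. Sun and P. Dubey. Neyman-orthogonal kernel tests for equality of regression functions with implications for causal inference. arXiv:2612.25940, 2026.
\bibitem[Waudby-Smith and Ramdas(2024)]{WR24} I. Waudby-Smith and A. Ramdas. Estimating means of bounded random variables by betting. \emph{J. R. Stat. Soc. B}, 2024.
\end{thebibliography}

\appendix
\section*{APPENDIX}
\section{Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:cert}}

Average over the draw, then use Fubini's theorem and \eqref{eq:e}:
\[
\E\big[\bar e\exp\{-n\lambda\hat\sigma\theta(\hat G)\}\big]=\int\E[e(G,\sigma)]\exp\{-n\lambda\sigma\theta(G)\}\,d\Pi\le1 .
\]
The event $\hat\sigma\theta(\hat G)\le\hat L$ says that the variable on the left is at least $1/\alpha$. Markov's inequality finishes the proof. \qed

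\subsection{Proof of Theorem~\ref{thm:kernel}}

For each $x$, the series defining $W(x)$ converges almost surely and $W(x)$ is standard normal. Taking the upper limit of the partial sums gives a jointly measurable version.

Since $(|x|-t)_+\le x^2/(4t)$ for $t>0$, we have $\E|\bar\psi-\hp|\le\lambda v/2$. Hence
\begin{equation}\label{eq:clip}
|\E[\bar\psi f(X)]-\E[\Delta(X)f(X)]|\le\bar\eps\quad\text{whenever }|f|\le1 .
\end{equation}
So $\E e(G,\sigma)=\exp(-n\lambda\bar\eps)(1+\lambda\sigma\E[\bar\psi\one_G])^n$ satisfies \eqref{eq:e}, and Lemma~\ref{lem:cert} gives part 1.

For part 2, choose $f=\sum_lc_l\varphi_l$ of norm one with $\E[\Delta f]=\M$. Then $|f|\le1$. The variable $\zeta=\sum_lc_l\zeta_l$ is standard normal, and its covariance with $W(x)$ is $f(x)$. Regard $\Pi$ as the law of $((\zeta_l),\sigma)$ and put $q=\sqrt{2\pi}\,(\sigma\zeta)_+$. Then $\int q\,d\Pi=1$, $\int q^2d\Pi=\pi$, and
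\[
\int\sigma\one_G(x)\,q\,d\Pi=\frac{\sqrt{2\pi}}2\,\E\big[\zeta\one\{W(x)>0\}\big]=\frac{f(x)}2 .
\]
Jensen's inequality gives $\log\bar e\ge\int q\log e\,d\Pi-\int q\log q\,d\Pi$ and $\int q\log q\,d\Pi\le\log\pi$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,
\[
\log\bar e\ge\sum_iH_i-n\lambda\bar\eps-\log\pi,\qquad H_i=\tfrac12\lambda\bar\psi_if(X_i)-\lambda^2\bar\psi_i^2 .
\]
Here $|H_i|\le\lambda|\bar\psi_i|\le1/2$, so $\E\exp(-H_i)\le1-\E H_i+\E H_i^2\le\exp(-\E H_i+\lambda^2v)$. By \eqref{eq:clip}, $\E H_i\ge\lambda(\M-\bar\eps)/2-\lambda^2v$. Markov's inequality for $\exp(-\sum_iH_i)$ now shows that, with probability at least $1-\beta$,
\[
\hat L\ge\frac\M2-\frac{3\bar\eps}2-2\lambda v-\frac1{n\lambda}\log\frac\pi{\alpha\beta}.
\]
Finally, $\lambda v=1/(n\lambda)=\sqrt{v/n}$ and $3/4+2+\log\pi<4$. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}: Upper Bounds}\label{app:upper}

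From now on $m=n/k$. Constants depend only on the parameters fixed in the theorem, and $n$ is sufficiently large.

\begin{lemma}\label{lem:hist}
There are $h_0,C>0$ such that, if $h\le h_0$ is a power of $1/2$ and $\Delta\in\mathcal H(s,R)$, then $\M_k\ge\|\Delta\|_2/(2F)-Ch^s$.
\end{lemma}

\begin{proof}
On a cell $B$, the continuous function $\Delta$ either vanishes somewhere or has constant sign. Thus $|\theta(B)|\ge(Fk)^{-1}\inf_B|\Delta|$. Also $\sup_B|\Delta|\le\inf_B|\Delta|+\osc_B\Delta$, where $\osc$ denotes supremum minus infimum. Therefore
\[
F\M_k\ge\|\Delta\|_2-\Big(k^{-1}\sum_j(\osc_{B_j}\Delta)^2\Big)^{1/2}.
\]
Group the cells into cubes $Q$ of side $Th\le1$, where $T$ is a power of two. On $Q$, the function $\Delta$ is within $C(Th)^s$ of a Taylor polynomial $p$ of degree $\lceil s\rceil-1$. Equivalence of norms on these polynomials and scaling give $\sup_Q|\nabla p|\le C(Th)^{-1}(|Q|^{-1}\int_Qp^2)^{1/2}$. So for $B\subset Q$,
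\[
\osc_B\Delta\le\frac{C'}T\Big(\frac1{|Q|}\int_Q\Delta^2\Big)^{1/2}+C'(Th)^s,
\]
with $C'$ independent of $T$. Fix $T\ge2C'$ and $h_0=1/T$, and take the root mean square over cells.
\end{proof}

\begin{lemma}[\textit{Power of Test A}]\label{lem:power}
Test A is certified at level $\alpha$. Put $V=\exp(16F\lambda^2m)$, $\Gamma=64/\alpha$ and $U=2\log(8kV/(\alpha\beta))$. Its power is at least $1-\beta$ if
\[
\text{\rm(i) }8F\lambda m\eps J\le1,\qquad
\text{\rm(ii) }V(8J^2+2\Gamma U^2J)\le\beta k/3,\qquad
\text{\rm(iii) }J\lambda^2m^2\M_k^2\ge\Gamma .
\]
\end{lemma}

\begin{proof}
Since $\E[(\sigma\hp-\eps)\one_G]\le\sigma\theta(G)$, condition \eqref{eq:e} holds and the test is certified.

\emph{Moments.} For a given $\sigma$, put
\[
Z_{ij}=\lambda(\sigma\hp_i-\eps)\one_{B_j}(X_i),\qquad x_j=\E Z_{ij},\qquad R_j=\prod_{i=1}^n\frac{1+Z_{ij}}{1+x_j}.
\]
Then $|Z_{ij}|\le1/2$, $\Var Z_{ij}\le4\lambda^2F/k$ and $\E R_j=1$. We have
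\[
\E\Big(\frac{1+Z_{ij}}{1+x_j}\Big)^2=1+\frac{\Var Z_{ij}}{(1+x_j)^2},\qquad
\E\frac{1+x_j}{1+Z_{ij}}=1+\E\frac{(Z_{ij}-x_j)^2}{(1+x_j)(1+Z_{ij})}.
\]
Both are at most $1+4\Var Z_{ij}$, so $\E R_j^2\le V$ and $\E R_j^{-1}\le V$. For $j\ne l$,
\[
\E R_jR_l=\Big(\frac{1+x_j+x_l}{(1+x_j)(1+x_l)}\Big)^n,
\]
which is at most one if $x_jx_l\ge0$. Splitting the cells into two groups by the sign of $x_j$ gives
\begin{equation}\label{eq:var}
\Var\sum_jc_jR_j\le2V\sum_jc_j^2\qquad\text{for all }c_j\ge0 .
\end{equation}

Let $y_j=\lambda\theta(B_j)$. Since $|\Delta|\le2$, we have $|y_j|\le1/2$, and so
\[
1+x_j\ge1+\sigma y_j-2F\lambda\eps/k\ge(1+\sigma y_j)(1-4F\lambda\eps/k).
\]
By (i), $(1-4F\lambda\eps/k)^{nJ}\ge1/2$. Hence, for every union $G$ of at most $J$ cells,
\begin{equation}\label{eq:elower}
e(G,\sigma)\ge\frac12\prod_{B_j\subset G}(1+\sigma y_j)^nR_j .
\end{equation}

\emph{Case 1: $n|y_j|\ge U$ for some $j$.} Take $\sigma=\operatorname{sign}y_j$, so that $(1+\sigma y_j)^n\ge\exp(U/2)$. With probability at least $1-\beta$ we have $R_j\ge\beta/V$. The pair $(B_j,\sigma)$ has mass at least $1/(4k)$ under $\Pi$. Thus $\bar e\ge\exp(U/2)\beta/(8kV)=1/\alpha$, and the test rejects.

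\emph{Case 2: $n|y_j|<U$ for all $j$.} Let $q=k^{-1}\sum_j(ny_j)^2=\lambda^2m^2\M_k^2$. By (iii), $\kappa=\Gamma/(Jq)\le1$. Define
\[
\omega(y)=\min\{(1+y)^n,\,2+\kappa n^2y^2\},\qquad |y|\le1/2 .
\]
Then $\omega(y)+\omega(-y)\ge2+\kappa n^2y^2/2$. This is clear if either minimum is attained at its second entry. Otherwise it follows from $(1+y)^n+(1-y)^n\ge2+n(n-1)y^2$. So there is a nonrandom $\sigma$ for which $\omega_j=\omega(\sigma y_j)$ satisfies
\[
\frac1k\sum_j\omega_j\ge1+\frac\Gamma{4J},\qquad
\frac1k\sum_j\omega_j^2\le8+2\kappa^2U^2q\le8+\frac{2\Gamma U^2}J .
\]
Put $t_j=\omega_jR_j$ and $\bar t=k^{-1}\sum_jt_j$. By (ii) and \eqref{eq:var}, $\Var\bar t\le2\beta/(3J^2)$ and $\E\sum_jt_j^2\le\beta k^2/(3J^2)$. So with probability at least $1-\beta$,
\[
\bar t\ge1+\frac{\Gamma/4-1}J\ge1,\qquad\sum_jt_j^2\le\frac{k^2}{J^2}.
\]
On this event, the sum of $t_{j_1}\cdots t_{j_J}$ over ordered tuples of distinct indices is at least
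\[
(k\bar t)^J-\binom J2(k\bar t)^{J-2}\sum_jt_j^2\ge\frac12(k\bar t)^J .
\]
There are at most $k^J$ such tuples, so their average is at least $\bar t^J/2\ge\Gamma/8$. The unions of $J$ cells with sign $\sigma$ form a component of $\Pi$ of weight $1/4$. By \eqref{eq:elower}, $\bar e\ge\Gamma/64=1/\alpha$.
\end{proof}

\paragraph{Tuning Test A.} Let $c_0$ be a small constant. Run the test with $J'=\min(J,\lfloor c_0J_1\rfloor)$ in place of $J$. Put $\ell=\log(J_1/J')\ge\log(1/c_0)\ge1$. Take the smallest $k$ that is a power of $2^d$ and at least $(nJ'\ell)^{d/(2s+d)}$. Define $\lambda$ by $\lambda^2m=\ell/(64F)$, so that $V=\exp(\ell/4)$.

The inequalities $J_1\le n^{d/(4s+d)}$ and $J_1\le n^{2s/d}$ give, respectively,
\[
k\ge J'^2\exp(\ell),\qquad m\ge2^{-d}\big(\exp(\ell)/\ell\big)^{d/(2s+d)} .
\]
For small $c_0$ the second bound gives $m\ge\ell$, so $\lambda\le1/4$. The first gives
\[
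\lambda m\eps J'\le C_0\sqrt\ell\exp(-\ell/2),\qquad
\frac{VJ'^2}k\le\exp(-3\ell/4),\qquad
\frac{VU^2J'}k\le\frac{U^2}{\sqrt k}.
\]
Here $U=O(\log k)$ and $k\ge n^{d/(2s+d)}$. So (i) and (ii) hold for small $c_0$ and large $n$.

Let $t=(nJ'\ell)^{-s/(2s+d)}$. Then $h^s\le t$ and $J'\lambda^2m^2\ge ct^{-2}$. By Lemma~\ref{lem:hist}, (iii) holds once $\|\Delta\|_2\ge Ct$. Therefore
\begin{equation}\label{eq:A}
\rho^*(n,J)\le C(nJ'\ell)^{-s/(2s+d)}.
\end{equation}

\paragraph{Analysis of Test B.} Let $s<d/4$ and $J>J_1$. Using fewer boxes if necessary, assume $J\le J_*$. Take the smallest $k$ that is a power of $2^d$ and at least $J^{d/(2s)}$. Then
\[
J^2\le n\le k,\qquad k/n^2\le2^d/J^2,\qquad h^s\le J^{-1/2},\qquad\eps J\le C_0 .
\]
Write $q_j=\PP(X\in B_j)$ and $\vartheta_j=\E[\hp\one_{B_j}]$. The means of $\hat M$ and $\hat N$ are $M=k\sum_j\vartheta_j^2$ and $N=k\sum_jq_j\vartheta_j$. Their symmetrized kernels are bounded in absolute value by $K_k$. By Hoeffding's variance formula, each has variance at most $4F^2/n+2Fk/(n(n-1))\le C/J^2$.

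Let $T_\sigma=k\sigma\sum_{B_j\subset G_\sigma}\vartheta_j$. One observation falls in $B_j$ with mark $\sigma$ with probability $p_j=(q_j+\sigma\vartheta_j)/2\le F/k$. So $\PP(B_j\subset G_\sigma)=1-(1-p_j)^J$ is within $J^2F^2/(2k^2)$ of $Jp_j$. Since $\sum_j|\vartheta_j|\le1$ and $J^2\le k$,
\[
\E T_\sigma\ge\tfrac12J(\sigma N+M)-\tfrac12F^2 .
\]
The events $B_j\subset G_\sigma$ are pairwise nonpositively correlated, because $1-p_j-p_l\le(1-p_j)(1-p_l)$. Splitting by the sign of $\vartheta_j$ gives $\Var T_\sigma\le2k^2\sum_j\vartheta_j^2Jp_j\le2FJM$. Moreover, $|T_\sigma-k\sigma\theta(G_\sigma)|\le F\eps J\le FC_0$.

By Chebyshev's inequality, there is a constant $C_1$ such that, with probability at least $1-\min(\alpha,\beta)$,
\[
J|\hat M-M|\le C_1,\qquad J|\hat N-N|\le C_1,\qquad|T_\sigma-\E T_\sigma|\le C_1\sqrt{JM}\ \text{ for both }\sigma .
\]
On this event $J\hat\sigma N\ge-C_1$, so
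\[
k\hat\sigma\theta(\hat G)\ge\tfrac12JM-C_1\sqrt{JM}-\tfrac12C_1-\tfrac12F^2-FC_0 .
\]
The right side is positive whenever $JM\ge C_2$, for a constant $C_2$. Hence rejecting when $J\hat M\ge C_1+C_2$ gives a certified test. Its power is at least $1-\beta$ if $JM\ge2C_1+C_2$. As $\sqrt M\ge\M_k-\sqrt F\eps$, Lemma~\ref{lem:hist} shows that $\|\Delta\|_2\ge CJ^{-1/2}$ suffices. Thus, for all $J>J_1$,
\begin{equation}\label{eq:B}
\rho^*(n,J)\le C(\rho_0+J^{-1/2}).
\end{equation}

\paragraph{Conclusion.} We use the identity
\begin{equation}\label{eq:ratio}
(nJ)^{-s/(2s+d)}\big/J^{-1/2}=\big(J/n^{2s/d}\big)^{d/(4s+2d)} .
\end{equation}
If $J\le J_1$, then $J'\ge cJ$. By \eqref{eq:A} and \eqref{eq:ratio}, $\rho^*\le Cr\sqrt{\log n}$. If also $J\le J_1n^{-\eta}$, then $\ell\ge\eta\log n$ and $\rho^*\le Cr$. If $s\ge d/4$ and $J\ge J_1=J_*$, then \eqref{eq:A} gives $\rho^*\le C(nJ_1)^{-s/(2s+d)}=C\rho_0$. If $s<d/4$ and $J>J_1$, then \eqref{eq:B} and \eqref{eq:ratio} give $\rho^*\le Cr\sqrt{\log n}$, and they give $\rho^*\le Cr$ when $J\ge J_1n^\eta$ or $J\ge J_*$. \qed

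\subsection{Proof of Theorem~\ref{thm:minimax}: Lower Bounds}\label{app:lower}

\paragraph{Construction.} For a function $\Delta$ with $|\Delta|\le1/4$, define $P_\Delta$ as follows. The covariate is uniform, $S$ and $A$ are fair coins, and these three are independent. The outcome takes the values $\pm1/4$. Its conditional mean is $0$ if $S=1$ and $-(2A-1)\Delta(X)/2$ if $S=0$. The CATE difference is then $\Delta$. The oracle signal of \citet{H23} is $\psi=4(2S-1)(2A-1)Y\in\{-1,1\}$. Neither this function nor its nuisance functions depend on $\Delta$. Its conditional mean is $2\Delta(X)$ in the trial and $0$ in the observational study.

Fix a nonzero smooth $g_0:\mathbb R\to[0,1]$ with compact support in $(0,1)$. Let $g(x)=\prod_{l=1}^dg_0(x_l)$, and let $g_j$ be $g$ translated and dilated to $B_j$. For independent fair signs $\xi_j$, put
\[
\Delta_\xi=\frac\gamma2\sum_j\xi_jg_j,\qquad\gamma=c_gh^s .
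\]
A small constant $c_g\le1/4$ ensures $\Delta_\xi\in\mathcal H(s,R)$. Given a target $t\in[\rho_0,1]$ and a small constant $c_1$, take $1/h=\lceil(c_1t)^{-1/s}\rceil$. Then $h^s\le c_1t$, and $\|\Delta_\xi\|_2=\gamma\|g\|_2/2$ is at least a constant multiple of $t$. Also $k=O(n^{2d/(4s+d)})$, so $k\le n^2$ for large $n$. To prove $\rho^*\ge ct$, it suffices to rule out a certified test with power $1-\beta$ at every $\Delta_\xi$.

\paragraph{Detection.} Take $t=\rho_0$. The likelihood ratio of the mixture to $P_0^{\otimes n}$ has second moment
\[
\E_{\xi,\xi'}\Big(1+\frac{\gamma^2\|g\|_2^2}{2k}\langle\xi,\xi'\rangle\Big)^n\le\cosh(m\gamma^2/2)^k\le\exp\Big(\frac{n^2\gamma^4}{8k}\Big).
\]
This tends to one as $c_1\to0$, uniformly in $n$. A certified test has level $\alpha$ at $P_0$, so its average power is below $1-\beta$ for small $c_1$. Hence $\rho^*\ge c\rho_0$.

\paragraph{The posterior.} Given the data, the $\xi_j$ are independent, with means
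\[
\bar\xi_j=\tanh\Lambda_j,\qquad\Lambda_j=\sum_{i:S_i=0}\psi_i\artanh(\gamma g_j(X_i)).
\]
For a set $G$, let $w_j(G)=k\int_Gg_j\in[0,1]$, so that $\theta(G)=\gamma\langle w(G),\xi\rangle/(2k)$. Below, $\|\cdot\|$ is the Euclidean norm.

\begin{lemma}\label{lem:post}
Let $D=\sqrt{(m+\log n)\log n}$ and $\delta=C\gamma D\sqrt J$, for a suitable constant $C$. With probability $1-O(1/n)$ under the mixture, $\max_j|\bar\xi_j|\le\delta$ and
\[
|\langle w(G),\bar\xi\rangle|\le\delta\|w(G)\|
\]
for all unions $G$ of at most $J$ disjoint boxes. The same holds for all $G$ in a fixed list of $n^J$ sets. For boxes, if $m\le n^{-\eta'}$ with $\eta'>0$ fixed, one may take $D=1$, with $C$ depending on $\eta'$. These statements also hold for the posterior given any fixed part of the sample.
\end{lemma}

\begin{proof}
Let $N_j$ count the observations in $B_j$, and condition on all $(X_i,S_i,A_i)$. Under the mixture, the $\Lambda_j$ are independent and symmetric. Each has at most $N_j$ nonzero terms, which are bounded by $2\gamma$. Given also $\xi_j$, these terms are independent and their sum has mean $\xi_j\nu_j$, where $0\le\nu_j\le2\gamma^2N_j$. If $\gamma^2N_j\le1$, Hoeffding's lemma gives
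\[
\E\exp(u\bar\xi_j)=\E\cosh(u\bar\xi_j)\le\E\cosh(u\Lambda_j)\le\cosh(u\nu_j)\exp(2u^2\gamma^2N_j)\le\exp(4u^2\gamma^2N_j).
\]
If $\gamma^2N_j>1$, the final bound holds because $\bar\xi_j$ is symmetric and $|\bar\xi_j|\le1$. So for any fixed vector $w$ and $x>0$, conditionally,
\begin{equation}\label{eq:subg}
\PP\Big(|\langle w,\bar\xi\rangle|>4\gamma\sqrt{x\textstyle\sum_jw_j^2N_j}\Big)\le2\exp(-x).
\end{equation}

Call a set $I$ of cells a \emph{block} if its union is a box. There are at most $k^2\le n^4$ blocks. By Bernstein's inequality, with probability at least $1-1/n$ every block has $N_I:=\sum_{j\in I}N_j\le C(m|I|+\log n)$. Apply \eqref{eq:subg} with $x=5\log n$. With probability $1-O(1/n)$, every block satisfies
\begin{equation}\label{eq:block}
\Big|\sum_{j\in I}\bar\xi_j\Big|\le C\gamma\sqrt{(m|I|+\log n)\log n}\le C\gamma D\sqrt{|I|}.
\end{equation}

Suppose $m\le n^{-\eta'}$. If $|I|\ge\log^2n$, the middle term of \eqref{eq:block} is at most $C\gamma\sqrt{|I|}$. If $|I|<\log^2n$, then $\PP(N_I\ge q)\le(m|I|)^q\le n^{-5}$ for $q=\lceil6/\eta'\rceil$ and large $n$, while $|\sum_{j\in I}\bar\xi_j|\le2\gamma N_I$ always. So the outer inequality in \eqref{eq:block} holds with $D=1$.

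For a single box, $w(G)$ is a product of $d$ nonnegative sequences. Each is constant on the grid intervals inside the corresponding side of the box, and vanishes elsewhere except on at most two boundary intervals. For $J$ disjoint boxes it follows that $w(G)=\sum_{l\le3^dJ}c_l\one_{I_l}$, with blocks $I_l$ and $c_l\ge0$. Nonnegativity gives $\sum_lc_l^2|I_l|\le\|w(G)\|^2$. By \eqref{eq:block} and Cauchy--Schwarz,
\[
|\langle w(G),\bar\xi\rangle|\le C\gamma D\sum_lc_l\sqrt{|I_l|}\le C\gamma D\sqrt{3^dJ}\,\|w(G)\| .
\]
Single cells are blocks, which bounds $\max_j|\bar\xi_j|$. For a list of $n^J$ sets, apply \eqref{eq:subg} with $x=(J+1)\log n$ and use $\max_jN_j\le C(m+\log n)$. Using part of the sample only decreases the counts.
\end{proof}

\paragraph{Every report is false with constant probability.} Suppose $\delta\le1/4$. Condition on data satisfying the conclusion of Lemma~\ref{lem:post} and on the randomization of the test. Let the report be $(G,\sigma)$, and put $w=w(G)$. If $w=0$, the report is false. Otherwise let $Z=\sigma\langle w,\xi-\bar\xi\rangle/\|w\|$. The report is false whenever $Z<-\delta$.

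Under the posterior, $\E Z=0$ and $1-\delta^2\le\E Z^2\le1$. Also $\E Z^4\le3$, since $\E(\xi_j-\bar\xi_j)^4\le(1+\delta)^4\le3$. H\"older's inequality gives $\E|Z|\ge(\E Z^2)^{3/2}/(\E Z^4)^{1/2}$. Together with Cauchy--Schwarz, this yields
\[
\frac{(1-\delta^2)^{3/2}}{\sqrt{12}}\le\frac{\E|Z|}2=\E Z_-\le\delta+\PP(Z<-\delta)^{1/2}.
\]
So the report is false with posterior probability at least $p(\delta)$, where $p(\delta)\to1/12$ as $\delta\to0$. Averaging over the mixture, a certified test with power $1-\beta$ would satisfy
\[
\alpha\ge p(\delta)\big(1-\beta-O(1/n)\big).
\]
Since $12\alpha<1-\beta$, this is impossible once $\delta$ is below a positive constant and $n$ is large.

\paragraph{Conclusion.} First take
\[
t=\min\big\{(nJ\log n)^{-s/(2s+d)},\,J^{-1/2}/\log n\big\}.
\]
If $t<\rho_0$, the detection bound already gives $\rho^*\ge ct$. Otherwise,
\[
\delta^2\le Cc_1^2t^2J(nt^{d/s}+\log n)\log n\le2Cc_1^2,
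\]
so again $\rho^*\ge ct$ for small $c_1$. Hence $\rho^*\ge c(\rho_0+t)\ge cr/\log n$ for every $J$.

If $J\le J_1n^{-\eta}$, then by \eqref{eq:ratio} $t$ equals its first entry, and $\rho^*\ge cr$. The list version of Lemma~\ref{lem:post} gives Remark~\ref{rem:list} in the same way. If $J\ge J_*$, then $r\le2\rho_0$. Finally, if $J_1n^\eta\le J<J_*$, then $s<d/4$ and we take $t=J^{-1/2}\ge\rho_0$. Here $m\le n^{-\eta d/(2s)}$, so we may use $D=1$, and $\delta\le Cc_1$. Thus $\rho^*\ge cr$ in this case too. \qed

\subsection{Proof of Proposition~\ref{prop:split}}

Use the construction of Appendix~\ref{app:lower} with $t=(n\sqrt{J\log n})^{-s/(2s+d)}$. Splitting tests are certified, so by the detection bound we may assume $t\ge\rho_0$. Since $s>d/4$, we then have $m\ge\log n$ for large $n$. Therefore
\[
\delta^2\le C\gamma^2mJ\log n,\qquad\gamma^2m\le Cc_1^2/\sqrt{J\log n}.
\]

Condition on the first part of the sample and on the selected $(G,\sigma)$. If the volume $|G|$ is zero, the rejection probability is at most $\alpha$. Otherwise, note that $\|w(G)\|^2\le\sum_jw_j(G)\le k|G|$. On the event of Lemma~\ref{lem:post}, the posterior expectation satisfies
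\[
\E\,\frac{n\theta(G)^2}{|G|}\le\frac{n\gamma^2(1+\delta^2)\|w(G)\|^2}{4k^2|G|}\le\gamma^2m(1+\delta^2)\le Cc_1^2 .
\]

For fixed $\xi$, let $\Delta'=\Delta_\xi-\theta(G)\one_G/|G|$. Then $|\Delta'|\le\gamma\le1/4$ and $\int_G\Delta'=0$. So the second-stage test rejects with probability at most $\alpha$ under $P_{\Delta'}$. The Kullback--Leibler divergence between random signs with means $u$ and $u'$ is at most $(u-u')^2/(1-u'^2)$. Hence the divergence between the laws of the second part under $P_{\Delta_\xi}$ and $P_{\Delta'}$ is at most $\frac83n\theta(G)^2/|G|$.

By Pinsker's and Jensen's inequalities, the average power is at most $\alpha+Cc_1+O(1/n)$. This is below $1-\beta$ for small $c_1$ and large $n$. \qed

\end{document}
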